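# Bishop-Phelps cones given by an equation that no renorming can remove

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study how small the Bishop-Phelps cones (briefly, BP cones) given by an equation can be made by renorming a Banach space. Let $C$ be a closed convex cone with a bounded base in a Banach space that has an equivalent strictly convex norm. We construct a Banach space in which every equivalent norm has a BP cone given by an equation containing a copy of $C$. For a dense $G_\delta$ set of norms, one of these cones is exactly a copy of $C$. If the base of $C$ is centrally symmetric, these norms have no larger cones. It follows that for every $k$ there is a $(k+1)$-strictly convex space with no equivalent $k$-strictly convex norm. In particular, a space whose unit sphere contains no triangle need not have an equivalent strictly convex norm. We also separate, up to isomorphism, the spaces with finite dimensional, compact, weakly compact and separable faces, and we give an application to approximation. No axioms beyond ZFC are used.

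## 1. Introduction

Uniqueness of solutions in convex optimization and approximation often comes from strict convexity of the norm. If the given norm lacks this property, one looks for an equivalent norm that has it. The obstacles are the cones on which the norm agrees with a linear functional. These are the *BP cones given by an equation* of Ha and Jahn [8], that is, the cones over the exposed faces of the unit ball.

Ha and Jahn proved that a space is strictly convex exactly when none of these cones contains two linearly independent vectors [8, Theorem 3.3]. They also proved that renorming can always make such a cone so large that it has interior points [8, Theorem 4.2]. **We address the opposite question: how small can these cones be made, and which cones can survive every renorming?**

In a separable space they can all be reduced to rays [2]. This fails in $l_\infty(\Gamma)$ for uncountable $\Gamma$ [3], in $l_\infty/c_0$ [1] and in certain spaces of continuous functions on trees [10]. See [14] for a characterization of strictly convex renormability and [12] for recent examples. The classical obstruction is very large: every renorming of $l_\infty(\Gamma)$, $\Gamma$ uncountable, contains $l_\infty$ isometrically [15].

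One might therefore expect that small cones can always be removed. The basic test is Singer's $k$-strict convexity [17], which says that all BP cones given by an equation have dimension at most $k$. Its uniform version does collapse under renorming, since $k$-uniformly rotund spaces are superreflexive [18] and so have uniformly convex norms [5]. Likewise, if every point of the unit sphere lies in slices of the ball with arbitrarily small index of noncompactness, then there is an equivalent locally uniformly rotund norm [19, 7]. To our knowledge, it was not known whether finite dimensional faces, or even faces of dimension at most one, guarantee a strictly convex renorming.

**The main result**, Theorem 2.1, shows that they do not, and that the surviving cone can be prescribed. Start with any closed convex cone that has a bounded, centrally symmetric base and lies in a space with a strictly convex renorming. Then there is a Banach space in which this cone cannot be removed, while everything larger can. The theorem also treats nonsymmetric bases and families of at most $\aleph_1$ cones. As a consequence, all levels of Singer's hierarchy are distinct up to isomorphism.

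The talk [13] lists a preprint of Montesinos and Orihuela on weakly compact and separable faces in connection with convex renormings. We have not seen that preprint. Our examples show that neither condition on the faces suffices by itself for a strictly convex renorming.

The closest earlier construction is Haydon's [10]. We use his idea of weighting a tree to obtain an operator into $c_0(\Gamma)$, and our lower bound is a stabilization argument in the tradition of [3, 10]. The new difficulty is to keep the obstruction from occurring at several nodes of the tree at once, since that would increase the dimension of the faces. We overcome it by letting all nodes of one level share a single coordinate and by putting the $l_1$-norm on each level. A suitable norm then leaves only the last level of a vector free. A related use of countable ordinals appears in Hajnal's work on products of graphs [9].

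Section 2 states the main theorem, and Section 3 constructs the space. Section 4 finds the cones that occur in every norm. Section 5 produces the norms with the smallest cones. Section 6 contains the applications.

## 2. BP cones given by an equation and equivalent norms

All spaces are real. For a Banach space $(X,\|\cdot\|)$, let $\mathcal N(X)$ be the set of equivalent norms, with the metric $\sup_{\|x\|\le1}|N(x)-N'(x)|$.

**Definition 2.1.** Let $N\in\mathcal N(X)$ and let $\ell\in X^*$ have norm one with respect to $N$. The cone
$$C_N(\ell):=\{x\in X:\ell(x)=N(x)\}$$
is a *BP cone given by an equation* in $(X,N)$. We call $\{x:\ell(x)=N(x)=1\}$ a *face* of $N$.

**Lemma 2.1.** If $N$ has a constant value $d>0$ on a nonempty convex set $A$, then $A$ is contained in some $C_N(\ell)$.

*Proof.* Separate $A$ from $\{x:N(x)<d\}$. This gives a functional $\ell$ of norm one with $\ell\ge d$ on $A$. □

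Next we describe the cones to be prescribed.

**Definition 2.2.** A closed convex cone $C\ne\{0\}$ in a Banach space is *admissible* if it has a bounded base and its closed linear span $E$ has an equivalent strictly convex norm. A *copy* of $C$ in $X$ is a set $J(C)$, where $J:E\to X$ is an isomorphic embedding.

With each admissible cone we fix $e\in E^*$, positive on $C\setminus\{0\}$, such that the base $K:=\{v\in C:e(v)=1\}$ is bounded. We also fix $c\in K$ and put
$$K^0:=\operatorname{cl\,conv}\big((K-c)\cup(c-K)\big),\qquad \widehat C:=\operatorname{cone}(c+K^0).$$
If $K$ is centrally symmetric, we take $c$ to be its centre, so that $\widehat C=C$.

**Example 2.1.** (a) Every nontrivial BP cone $\{v:e(v)\ge\|v\|\}$ in a separable space or a Hilbert space is admissible.

(b) Let $M=-M$ be a nonempty closed bounded convex set in a separable space or a Hilbert space. Then $\mathcal L(M):=\operatorname{cone}(\{1\}\times M)$ is admissible and has a centrally symmetric base. When $M$ is the unit ball, we obtain a Lorentz cone, as in [8, Section 4].

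**Theorem 2.1.** Let $(C_i)_{i\in I}$ be a nonempty family of at most $\aleph_1$ admissible cones. There are a Banach space $X$ and a dense $G_\delta$ set $\mathcal G\subset\mathcal N(X)$ with the following properties.

(i) For every $N\in\mathcal N(X)$ and every $i\in I$, some BP cone given by an equation in $(X,N)$ contains a copy of $C_i$.

(ii) For every $N\in\mathcal G$ and every $i\in I$, some BP cone given by an equation in $(X,N)$ is a copy of $C_i$.

(iii) For every $N\in\mathcal G$, each nontrivial BP cone given by an equation in $(X,N)$ is a ray or is contained in a copy of some $\widehat C_i$.

If all $C_i$ are separable, then $X$ has the cardinality of the continuum.

The proof occupies Sections 3–5.

## 3. A Banach space associated with a family of cones

In this section we define $X$ and record the properties of its elements.

A subset of $\omega_1$ is *stationary* if it meets every closed unbounded set. By Ulam's theorem, $\omega_1$ splits into $\aleph_1$ disjoint stationary sets (see [11, Chapter 8]). We can therefore fix a map $\alpha\mapsto i(\alpha)$ from $\omega_1$ onto $I$ with stationary fibres.

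Write $E_\alpha,e_\alpha,K_\alpha,c_\alpha,K_\alpha^0$ for the data of $C_{i(\alpha)}$. Give $E_\alpha$ an equivalent strictly convex norm whose unit ball contains $K_\alpha$. Put
$$B_\alpha:=\operatorname{cl\,conv}(K_\alpha\cup-K_\alpha),\qquad L_\alpha:=\{(a,v):a\ge0,\ v\in aB_\alpha\}.$$
Then $L_\alpha$ is a closed convex cone in $\mathbb R\times E_\alpha$, which we equip with the maximum norm. Moreover,
$$\{v\in B_\alpha:e_\alpha(v)=1\}=K_\alpha. \tag{1}$$
Indeed, if $v=\lim(\lambda_nv_n-(1-\lambda_n)v_n')$ with $v_n,v_n'\in K_\alpha$ and $e_\alpha(v)=1$, then $\lambda_n\to1$ and $v_n\to v$.

A *limit point* of $D\subset\omega_1$ is an ordinal $\alpha>0$ with $\sup(D\cap[0,\alpha))=\alpha$.

**Definition 3.1.** A *string* is a triple $t=(D_t,w_t,u_t)$ such that:

- $D_t$ is a nonempty countable subset of $\omega_1$ containing all its limit points, so that it has a maximum;
- the *weight* $w_t:D_t\to[0,1]$ vanishes exactly at the limit points of $D_t$, and $\{\alpha:w_t(\alpha)\ge\epsilon\}$ is finite for each $\epsilon>0$;
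- $u_t$ assigns to each $\alpha\in D_t$ a *label* $u_t(\alpha)\in K_\alpha$.

For $\gamma\ge\max D_t$, we write $s|\gamma=t$ if $D_s\cap[0,\gamma]=D_t$ and $s$ has the same weights and labels as $t$ on $D_t$.

For $\alpha\in D_t$, the *node* $r=t[\alpha]$ consists of the set $D_t\cap[0,\alpha]$, the weights on this set, and the labels on $D_t\cap[0,\alpha)$. Note that **the label at $\alpha$ is not part of the node**. The node has *level* $h(r):=\alpha$ and weight $w(r):=w_t(\alpha)$. Let $T$ be the set of all nodes, and let $T_\alpha$ be the set of nodes of level $\alpha$.

For $\alpha\le\beta$ in $D_t$, the node $t[\beta]$ determines $t[\alpha]$, and we write $t[\alpha]\preceq t[\beta]$. This is a partial order on $T$. Each *path* $P_t:=\{t[\alpha]:\alpha\in D_t\}$ is well ordered and contains all predecessors of its elements.

For $f:T\to\mathbb R$, put $|f|_\alpha:=\sum_{r\in T_\alpha}|f(r)|$. Let $Z$ be the Banach space of all pairs $x=(f,g)$, with $g(\alpha)\in E_\alpha$ for $\alpha<\omega_1$, such that
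$$\|x\|:=\sup_{\alpha<\omega_1}\max\{|f|_\alpha,\|g(\alpha)\|\}<\infty .$$
The value of $x$ *at level* $\alpha$ is the pair $(f|_{T_\alpha},g(\alpha))$. For $v\in E_\alpha$, let $\iota_\alpha v:=(0,g)$, where $g(\alpha)=v$ and $g$ vanishes elsewhere.

**Definition 3.2.** For a string $t$, put $x_t:=(\mathbf 1_{P_t},u_t)$, with $u_t$ extended by zero. The space $X$ is the closed linear span of the unit vectors $x_t$ in $Z$.

If all $C_i$ are separable, there are continuum many strings. This gives the last assertion of Theorem 2.1.

**Lemma 3.1.** Every $x=(f,g)\in X$ has the following properties.

(i) $e_\alpha(g(\alpha))=\sum_{r\in T_\alpha}f(r)$ for every $\alpha$.

(ii) The function $wf$ belongs to $c_0(T)$.

(iii) If $\beta$ is a limit point of $D_t$, then $f(t[\alpha])\to f(t[\beta])$ as $\alpha\in D_t\cap[0,\beta)$ increases to $\beta$.

(iv) The numbers $d_\alpha(x):=\operatorname{dist}\big((|f|_\alpha,g(\alpha)),L_\alpha\big)$ form an element of $c_0(\omega_1)$.

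*Proof.* Each of (i)–(iii) defines a closed subspace of $Z$, so it suffices to consider $x=x_s$. Then (i) and (ii) are immediate.

For (iii), suppose first that some $t[\alpha]$ with $\alpha<\beta$ lies outside $P_s$. Then so do all later nodes of $t$. Otherwise $s$ and $t$ agree below $\beta$. In that case $\beta$ is a limit point of $D_s$, so $\beta\in D_s$, $w_s(\beta)=0$ and $s[\beta]=t[\beta]$. In both cases (iii) holds.

All $d_\alpha$ are 1-Lipschitz, so for (iv) we may assume that $x=\sum_{j=1}^na_jx_{t_j}$. If two strings share a node at level $\alpha$ but have different labels there, then they share no later node. For each pair of strings this happens at no more than one level. Hence, for all but finitely many $\alpha$, those $t_j$ that pass through the same node $r\in T_\alpha$ have the same label $v_r$ at $\alpha$. For these $\alpha$ we get $g(\alpha)=\sum_rf(r)v_r\in|f|_\alpha B_\alpha$, that is, $d_\alpha(x)=0$. □

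If $\max D_t=\delta$ and $v\in K_\delta$, let $t^v$ be the string obtained from $t$ by replacing its last label with $v$. It has the same path as $t$.

**Lemma 3.2.** If $\max D_t=\delta$, there is an isomorphic embedding $J_t:E_\delta\to X$ with $J_tv=x_{t^v}$ for all $v\in K_\delta$. Moreover, $\iota_\delta(\ker e_\delta)\subset X$ for every $\delta<\omega_1$.

*Proof.* Define
$$J_tv:=e_\delta(v)\big(x_t-\iota_\delta u_t(\delta)\big)+\iota_\delta v.$$
This operator has the required values on $K_\delta$, so it maps $E_\delta$ into $X$. The second component of $J_tv$ takes the value $v$ at $\delta$, so $\|J_tv\|\ge\|v\|$. For the last assertion, take a string with $D_t=\{\delta\}$ and note that $J_t=\iota_\delta$ on $\ker e_\delta$. □

## 4. BP cones that occur in every equivalent norm

This section proves Theorem 2.1 (i). Fix $N\in\mathcal N(X)$. For a string $t$ and $0<\epsilon\le1$, put
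$$U(t,\epsilon):=\{s:\ s|\max D_t=t\ \text{ and }\ w_s\le\epsilon\text{ on }D_s\setminus D_t\}.$$
This set contains $t$. If $t'\in U(t,\epsilon)$, then $U(t',\epsilon/2)\subset U(t,\epsilon)$.

**Lemma 4.1.** Given $t$, $\epsilon$ and $\xi<\omega_1$, there is $t'\in U(t,\epsilon)$ with $\max D_{t'}>\xi$ such that $s\mapsto N(x_s)$ has oscillation at most $\epsilon/2$ on $U(t',\epsilon/2)$.

*Proof.* Let $M:=\sup\{N(x_s):s\in U(t,\epsilon)\}$. Choose $s\in U(t,\epsilon)$ with $N(x_s)>M-\epsilon/2$. We claim that for some $\gamma\ge\max D_s$,
$$N(x_{s'})>M-\epsilon/2\quad\text{whenever }s'|\gamma=s. \tag{2}$$

Suppose not, and put $\gamma_0:=\max D_s$. Choose successively strings $s_j$ with $s_j|\gamma_{j-1}=s$ and $N(x_{s_j})\le M-\epsilon/2$, and put $\gamma_j:=\max D_{s_j}$. Since $s_j\ne s$, we have $\gamma_j>\gamma_{j-1}$. The vector $x_{s_j}-x_s$ has norm one and vanishes at all levels outside $(\gamma_{j-1},\gamma_j]$. Therefore
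$$\Big\|\frac1m\sum_{j=1}^mx_{s_j}-x_s\Big\|=\frac1m .$$
Convexity and continuity of $N$ give $N(x_s)\le M-\epsilon/2$. This contradiction proves (2).

Form $t'$ by adding to $s$ one ordinal larger than $\gamma$ and $\xi$, with weight $\epsilon$ and any label. Then $t'\in U(t,\epsilon)$. Every $s'\in U(t',\epsilon/2)$ satisfies $s'|\gamma=s$, and hence $M-\epsilon/2<N(x_{s'})\le M$. □

**Proposition 4.1.** For every $i\in I$ there is a string $t$, with $\delta=\max D_t$ and $i(\delta)=i$, such that $N$ is constant on $J_t(K_\delta)$.

*Proof.* We attach a string $t_\tau$ to each finite sequence $\tau$ of countable ordinals. Let $t_\emptyset$ be arbitrary. If $\tau$ has length $n$, obtain $t_{(\tau,\xi)}$ by applying Lemma 4.1 to $t_\tau$, $2^{-n}$ and $\xi$.

Consider the countable limit ordinals $\delta$ such that $\max D_{t_\tau}<\delta$ whenever all terms of $\tau$ are below $\delta$. They form a closed unbounded set, because only countably many $\tau$ have all their terms below a given countable ordinal. So one of them satisfies $i(\delta)=i$.

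Choose $\xi_1<\xi_2<\cdots$ with supremum $\delta$, and put $t_n:=t_{(\xi_1,\dots,\xi_n)}$. Then $t_{n+1}\in U(t_n,2^{-n})$ and $\xi_n<\max D_{t_n}<\delta$. Let $t$ be the union of the $t_n$, completed by the limit point $\delta$ with weight $0$ and any label. Its domain contains all its limit points, and its weights outside $D_{t_n}$ are at most $2^{-n}$. Thus $t$ is a string.

For every $v\in K_\delta$ and $n\ge1$ we have $t^v\in U(t_n,2^{-n})$. On this set $N(x_s)$ has oscillation at most $2^{-n}$. Hence $N(x_{t^v})$ does not depend on $v$. □

By Lemma 2.1, $J_t(K_\delta)$ lies in a cone $C_N(\ell)$, and so does $J_t(C_i)$. This proves Theorem 2.1 (i).

## 5. Norms with the smallest BP cones given by an equation

We now construct a seminorm that can be constant on a segment only if the segment moves the last level of a vector. Assertions (ii) and (iii) of Theorem 2.1 will follow from it.

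### 5.1. Combining sublinear functionals

A *gauge* is a nonnegative continuous sublinear functional on $X$. We say that a gauge $p$ *controls* a gauge $p'$ if $p'$ is constant on every segment on which $p$ is constant. Convexity gives
$$\Delta_p(x,y):=\tfrac12p(x)^2+\tfrac12p(y)^2-p\big(\tfrac{x+y}2\big)^2\ \ge\ \tfrac14\big(p(x)-p(y)\big)^2. \tag{3}$$
Thus, if a convergent sum of squares of gauges is constant on a segment, then each of these gauges is constant there.

**Lemma 5.1.** For every countable family of gauges $p_n$, there is a seminorm $q\le\|\cdot\|$ that controls all of them.

*Proof.* Put $q(x)^2:=\sum_na_n\big(p_n(x)^2+p_n(-x)^2\big)$ with sufficiently small $a_n>0$. □

The next lemma handles uncountable families. It is a variant of Deville's lemma (see [4, Section VII.1] and [10, Lemma 1.1]) and of [14, Theorem 2.11].

Let $(\varphi_\lambda)_{\lambda\in\Lambda}$ be an infinite family of gauges with $\varphi_\lambda\le\|\cdot\|$. Call $\lambda$ *prominent at* $z$ if there is $b$ with $0<b<\varphi_\lambda(z)$ such that $\{\mu:\varphi_\mu(z)>b\}$ is finite.

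**Lemma 5.2.** Let a gauge $\psi_F$ be given for each nonempty finite $F\subset\Lambda$. There is a seminorm $q\le\|\cdot\|$ with the following property. If $q$ is constant on a segment, $z$ is an inner point of that segment, and all elements of $F$ are prominent at $z$, then $\psi_F$ is constant on the segment.

*Proof.* For each nonempty finite $G\subset\Lambda$, choose a seminorm $\chi_G\le\|\cdot\|$ controlling all $\psi_F$ with $\emptyset\ne F\subset G$. Let $q$ control the gauges
$$q_{m,n}:=\sup_{|G|=m}\Big(\sum_{\lambda\in G}\varphi_\lambda^2+\frac1n\chi_G^2\Big)^{1/2},\qquad m,n\ge1 .$$

Given the segment, $z$ and $F$, put
$$a:=\min_{\lambda\in F}\varphi_\lambda(z),\qquad G:=\{\lambda:\varphi_\lambda(z)\ge a\}.$$
By prominence, $G$ is finite and $b:=\sup_{\lambda\notin G}\varphi_\lambda(z)<a$. Let $m:=|G|$ and choose $n$ with $\|z\|^2/n<a^2-b^2$.

Replacing $G$ by any other set of size $m$ lowers $\sum\varphi_\lambda(z)^2$ by at least $a^2-b^2$. Hence $G$ attains the supremum defining $q_{m,n}(z)$. On the segment, the convex function $\sum_{\lambda\in G}\varphi_\lambda^2+\chi_G^2/n$ is at most the constant $q_{m,n}^2$, with equality at the inner point $z$. It is therefore constant. By (3), so is $\chi_G$, and hence so is $\psi_F$. □

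### 5.2. A seminorm that leaves only the last level free

The functions $d_\alpha$ of Lemma 3.1 need not be convex, because of the term $|f|_\alpha$. We shall replace this term by a linear one, using only finitely many nodes to choose the signs.

For a finite, possibly empty set $F\subset T$, let $\Sigma_F$ be the set of functions $\sigma:T\to\{-1,1\}$ such that:

- $\sigma(r)=1$ if there is no $r'\in F$ with $r'\preceq r$;
- otherwise $\sigma(r)=\sigma(r')$, where $r'$ is the largest element of $F$ with $r'\preceq r$.

Each choice of signs on $F$ extends to exactly one such function, so $\Sigma_F$ is finite.

**Lemma 5.3.** Let $z=(f,g)\in X$ and $\epsilon>0$. There are a finite set $F\subset\{r:w(r)f(r)\ne0\}$ and $\sigma\in\Sigma_F$ such that
$$0\le|f|_\alpha-\sum_{r\in T_\alpha}\sigma(r)f(r)\le\epsilon\quad\text{for all }\alpha<\omega_1 .$$

*Proof.* Choose $(f',g')=\sum_{j=1}^na_jx_{t_j}$ within $\epsilon/2$ of $z$. Put $H(r):=\{j:r\in P_{t_j}\}$. Then $f'(r)=\sum_{j\in H(r)}a_j$, and $r'\preceq r$ implies $H(r')\supset H(r)$.

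For nonempty $H\subset\{1,\dots,n\}$, the set
$$S_H:=\{r:H(r)=H,\ f(r)\ne0\}$$
lies in a path. If it is nonempty, let $r_H$ be its least element. We have $w(r_H)>0$. Otherwise Lemma 3.1 (iii), applied to $z$ and to each $x_{t_j}$, would put some strict predecessor of $r_H$ in $S_H$.

Let $F$ consist of the nodes $r_H$. Choose $\sigma\in\Sigma_F$ with $\sigma f'=|f'|$ on $F$. We claim that $\sigma(r)f'(r)=|f'(r)|$ whenever $f(r)\ne0$. This is clear if $H(r)=\emptyset$. Otherwise, the largest $r'\in F$ with $r'\preceq r$ satisfies $r_{H(r)}\preceq r'\preceq r$. Hence $H(r')=H(r)$, so $f'(r')=f'(r)$. Since also $\sigma(r')=\sigma(r)$, the claim follows.

Consequently, for every node $r$,
$$0\le|f(r)|-\sigma(r)f(r)\le2|f(r)-f'(r)|.$$
Summing over $T_\alpha$ completes the proof. □

**Proposition 5.1.** There is a seminorm $q\le\|\cdot\|$ on $X$ with the following property. Suppose that $q$ is constant on the segment joining distinct points $x=(f_x,g_x)$ and $y=(f_y,g_y)$. Then:

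(i) $f_x=f_y=:f$, and there is a largest $\delta$ with $|f|_\delta\ne0$;

(ii) $g_x$ and $g_y$ differ only at $\delta$;

(iii) $g_x(\delta)$ and $g_y(\delta)$ belong to $|f|_\delta B_\delta$.

*Proof.* We first define $q$ in three stages.

For $\beta<\omega_1$, let $p_\beta$ be a seminorm controlling the countably many gauges
$$(f,g)\mapsto\|g(\alpha)\|,\qquad (f,g)\mapsto\Big(\sum_{r\in T_\alpha}f(r)^2\Big)^{1/2}\qquad(\alpha\le\beta).$$
The spaces $E_\alpha$ and $l_2(T_\alpha)$ are strictly convex. So if $p_\beta$ is constant on a segment, its endpoints agree at all levels $\alpha\le\beta$.

For $\sigma:T\to\{-1,1\}$ and $\alpha<\omega_1$, put
$$\varphi^\sigma_\alpha(f,g):=\operatorname{dist}\Big(\Big(\sum_{r\in T_\alpha}\sigma(r)f(r),\ g(\alpha)\Big),L_\alpha\Big).$$
Since $L_\alpha$ is a convex cone, this is a gauge, and it is bounded by $\|\cdot\|$. Let $q_\sigma$ be given by Lemma 5.2 for the family $(\varphi_\alpha^\sigma)_{\alpha<\omega_1}$, with the gauge $p_{\max G}$ attached to each nonempty finite $G\subset\omega_1$.

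For nonempty finite $F\subset T$, let $\psi_F$ control all $p_{h(r)}$ with $r\in F$ and all $q_\sigma$ with $\sigma\in\Sigma_F$. Let $q'$ be given by Lemma 5.2 for these $\psi_F$ and the family
$$\varphi_r(f,g):=w(r)|f(r)|,\qquad r\in T.$$
Finally, let $q\le\|\cdot\|$ be a seminorm controlling both $q'$ and the seminorm $q_\sigma$ with $\sigma\equiv1$.

Now suppose that $q$ is constant on $[x,y]$. Let $\delta$ be the least level at which $x$ and $y$ differ. Then
$$\text{no }p_\beta\text{ with }\beta\ge\delta\text{ is constant on }[x,y]. \tag{4}$$
Let $z=(f,g)$ be any inner point of $[x,y]$. By Lemma 3.1 (ii), every node of $W:=\{r:w(r)f(r)\ne0\}$ is prominent at $z$. Thus $\psi_F$ is constant on $[x,y]$ for every nonempty finite $F\subset W$. Using (4), we obtain:

(a) every node in $W$ has level less than $\delta$;

(b) $q_\sigma$ is constant on $[x,y]$ whenever $F\subset W$ is finite and $\sigma\in\Sigma_F$.

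The case $F=\emptyset$ in (b) is covered by the last step in the definition of $q$.

*Step 1: $f$ vanishes above level $\delta$, and $f_x=f_y$.* Suppose that $f(t[\beta])\ne0$ with $\beta>\delta$. By (a), this node has weight zero, so $\beta$ is a limit point of $D_t$. Lemma 3.1 (iii) gives $\gamma\in[\delta,\beta)$ such that $f(t[\alpha])\ne0$ for all $\alpha\in D_t\cap(\gamma,\beta)$. The least such $\alpha$ is not a limit point of $D_t$. Hence $t[\alpha]\in W$, contrary to (a).

Thus $f$ vanishes above level $\delta$. By (a), it also vanishes at the nodes of level $\delta$ with positive weight. Since $z$ was an arbitrary inner point, the same holds for $f_x$ and $f_y$. These two functions agree below level $\delta$. By Lemma 3.1 (iii), they therefore agree at the nodes of level $\delta$ with weight zero. So $f_x=f_y=f$.

*Step 2: $d_\beta(z)=0$ for every $\beta\ge\delta$.* Suppose that $d:=d_\beta(z)>0$. Take $F$ and $\sigma$ from Lemma 5.3 with $\epsilon=d/4$. Then
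$$|\varphi^\sigma_\alpha(z)-d_\alpha(z)|\le d/4\quad\text{for all }\alpha.$$
Hence $\varphi_\beta^\sigma(z)\ge3d/4$. By Lemma 3.1 (iv), only finitely many $\alpha$ satisfy $\varphi_\alpha^\sigma(z)>d/2$. So $\beta$ is prominent at $z$ for the family $(\varphi^\sigma_\alpha)$. By (b) and the choice of $q_\sigma$, the seminorm $p_\beta$ is constant on $[x,y]$. This contradicts (4).

*Step 3: conclusion.* By Step 2, $g(\beta)\in|f|_\beta B_\beta$ for all $\beta\ge\delta$. Letting $z$ tend to the endpoints gives the same for $g_x$ and $g_y$. By Step 1, both vanish above $\delta$, so they differ only at $\delta$. Finally, $|f|_\delta B_\delta$ contains the distinct points $g_x(\delta)$ and $g_y(\delta)$, so $|f|_\delta\ne0$. □

### 5.3. Completion of the proof of Theorem 2.1

The following argument is that of Fabian, Zajíček and Zizler [6].

**Lemma 5.4.** There is a dense $G_\delta$ set $\mathcal G\subset\mathcal N(X)$ all of whose members control the seminorm $q$ of Proposition 5.1.

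*Proof.* Let $\mathcal G_n$ be the open set of those $N$ for which there are $N_0\in\mathcal N(X)$ and an integer $j\ge n$ with
$$\sup_{\|x\|\le1}\big|N(x)^2-N_0(x)^2-q(x)^2/j\big|<j^{-2}.$$
Put $\mathcal G:=\bigcap_n\mathcal G_n$. It contains $(N^2+\epsilon q^2)^{1/2}$ for every $N\in\mathcal N(X)$ and $\epsilon>0$: take $N_0^2=N^2+(\epsilon-1/j)q^2$ with $j$ large. Hence $\mathcal G$ is dense.

Let $N\in\mathcal G$ be constant on $[x,y]$. By homogeneity, we may assume that $\|x\|,\|y\|\le1$. For arbitrarily large $j$,
$$0=\Delta_N(x,y)\ge\Delta_q(x,y)/j-2/j^2 .$$
Thus $\Delta_q(x,y)=0$, and (3) gives $q(x)=q(y)$. The same applies to every subsegment. □

Fix $N\in\mathcal G$, a cone $C_N(\ell)$ and a nonzero point $x=(f,g)$ of this cone. The convex set
$$A:=\{y\in C_N(\ell):N(y)=N(x)\}$$
generates $C_N(\ell)$. Suppose that $A\ne\{x\}$. By Proposition 5.1 there is a largest $\delta$ with $a:=|f|_\delta>0$. The same proposition and Lemma 3.1 (i) give
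$$A\subset\big\{x+\iota_\delta(v-g(\delta)):\ v\in aB_\delta,\ e_\delta(v)=e_\delta(g(\delta))\big\}. \tag{5}$$

*Proof of (ii).* Take $t$ from Proposition 4.1, a cone $C_N(\ell)$ containing $J_t(C_i)$, and $x=x_t$. The last nonzero level of $x$ is $\delta=\max D_t$, and $A\supset J_t(K_\delta)$. If $A=\{x\}$, these two sets coincide. Otherwise (5) applies with $a=1$ and $e_\delta(g(\delta))=1$. By (1), its right-hand side is $J_t(K_\delta)$. In both cases $C_N(\ell)=J_t(C_i)$.

*Proof of (iii).* If $C_N(\ell)$ is nontrivial and not a ray, then (5) holds. The projection $Qv:=v-e_\delta(v)c_\delta$ of $E_\delta$ onto $\ker e_\delta$ maps $B_\delta$ into $K_\delta^0$. In (5) we have $v-g(\delta)=Qv-Qg(\delta)$. Therefore
$$A\subset x_0+a\,\iota_\delta(K_\delta^0),\qquad x_0:=x-\iota_\delta Qg(\delta).$$
By Lemma 3.2, the operator
$$Jv:=e_\delta(v)x_0+a\,\iota_\delta Qv$$
maps $E_\delta$ into $X$. It is an isomorphic embedding, because
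$$a|e_\delta(v)|\le\|Jv\|\quad\text{and}\quad a\|Qv\|\le\|Jv\|+|e_\delta(v)|\,\|x_0\|.$$
Since $A\subset J(c_\delta+K_\delta^0)$, we obtain $C_N(\ell)\subset J(\widehat C_{i(\delta)})$. This completes the proof of Theorem 2.1. □

## 6. Applications

### 6.1. Application to strict convexity

The *dimension* of a cone is the dimension of its linear span if this is finite, and the density character of the span otherwise. For $X\ne\{0\}$, define the isomorphic invariant
$$\operatorname{bp}(X):=\min_{N\in\mathcal N(X)}\ \sup_\ell\ \dim C_N(\ell).$$

A norm $N$ is *$k$-strictly convex* [17] if $N(x_0+\dots+x_k)=N(x_0)+\dots+N(x_k)$ implies that $x_0,\dots,x_k$ are linearly dependent. By the Hahn-Banach theorem, this equality holds exactly when the vectors lie in a common cone $C_N(\ell)$. Thus $X$ has an equivalent $k$-strictly convex norm if and only if $\operatorname{bp}(X)\le k$. The case $k=1$ is strict convexity.

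**Theorem 6.1.** For every finite or infinite cardinal $\kappa\ge1$, there is a Banach space $X$ with $\operatorname{bp}(X)=\kappa$. In particular, for every integer $k\ge1$ there is a $(k+1)$-strictly convex Banach space, of the cardinality of the continuum, with no equivalent $k$-strictly convex norm.

*Proof.* Apply Theorem 2.1 to the Lorentz cone $C$ in a Hilbert space of dimension $\kappa$. Assertion (i) gives $\operatorname{bp}(X)\ge\kappa$. Since $\widehat C=C$, assertion (iii) gives $\operatorname{bp}(X)\le\kappa$. □

For $k=1$, every convex subset of the unit sphere lies in a segment, and yet no equivalent norm is strictly convex.

The other usual smallness conditions on faces can be separated in the same way. Norms with compact faces are known as *nearly strictly convex* [16].

**Theorem 6.2.** For each of the following statements, there is a Banach space that satisfies it.

(a) All faces are finite dimensional, but no equivalent norm is $k$-strictly convex for any $k$.

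(b) All faces are compact, but every equivalent norm has an infinite dimensional face.

(c) All faces are separable and weakly compact, but every equivalent norm has a noncompact face.

(d) All faces are separable, but every equivalent norm has a face that is not weakly compact.

(e) All faces are weakly compact, but every equivalent norm has a nonseparable face.

*Proof.* We apply Theorem 2.1 to cones $\mathcal L(M)$ and equip $X$ with a norm from $\mathcal G$. For (a), let $M$ run through the Euclidean balls of all finite dimensions. For (b), take $M=\{v\in l_2:|v_n|\le1/n\text{ for all }n\}$. For (c), (d) and (e), take the unit balls of $l_2$, $c_0$ and $l_2(\omega_1)$, respectively.

Suppose that one closed cone is contained in another, and that they have closed bounded bases $A'$ and $A$, respectively. Then $A'\subset[0,R]\cdot A$ for some $R>0$. Hence finite dimension, compactness, weak compactness and separability each pass from $A$ to $A'$. The statements now follow from Theorem 2.1 (i) and (iii). □

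### 6.2. Application to approximation problems

For $S\subset X$ and $\hat x\in X$, consider the problem
$$\min_{x\in S}N(\hat x-x). \tag{6}$$
The degree of nonuniqueness that remains after the best choice of $N$ can be any prescribed positive integer.

**Proposition 6.1.** For every integer $k\ge1$ there is a Banach space $X$ with the following properties.

(i) For every $N\in\mathcal N(X)$, there are a $k$-dimensional subspace $S$ and a point $\hat x$ for which the solution set of (6) has affine dimension $k$.

(ii) For all $N$ in a dense $G_\delta$ subset of $\mathcal N(X)$, all convex sets $S$ and all $\hat x$, the solution set of (6) has affine dimension at most $k$.

*Proof.* Apply Theorem 2.1 to the Lorentz cone of dimension $k+1$.

(i) Some face $\{x:\ell(x)=N(x)=1\}$ contains linearly independent points $x_0,\dots,x_k$. Put $\hat x:=x_0$ and $S:=\operatorname{span}\{x_0-x_j:1\le j\le k\}$. Since $S\subset\ker\ell$, we have $N(\hat x-x)\ge1$ on $S$. Equality holds at the affinely independent points $x_0-x_j$, $0\le j\le k$.

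(ii) Let $N\in\mathcal G$. Suppose that the solution set $P$ is nonempty, and let $d$ be the optimal value. If $d=0$, then $P=\{\hat x\}$. If $d>0$, Lemma 2.1 puts the convex set $\hat x-P$ in some $\{y\in C_N(\ell):\ell(y)=d\}$. This set has affine dimension at most $k$, because $\dim C_N(\ell)\le k+1$. □

## Conclusion

The obstruction to a strictly convex renorming can be as small as a segment. More generally, each admissible cone with a centrally symmetric base is, in a suitable Banach space, the largest BP cone given by an equation that survives every renorming. The spaces constructed here contain $l_1$. We do not know whether, in ZFC, there is an Asplund space $X$ with $1<\operatorname{bp}(X)<\aleph_0$.
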